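# Measuring Safe Zones Without Finding Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SafeZone of a policy is a set of states that contains most of its trajectories. Cohen, Mansour and Moshkovitz showed how to find one from samples, losing a factor of about 2 in both size and escape probability. We ask whether the *size* of the best zone can be learned from fewer trajectories than the zone itself. The answer changes at the factor 2.

Finding a zone of size $k$ and escape probability $\rho$ takes $\Theta(k/\rho)$ trajectories, whatever constant factors are conceded. Now consider deciding whether one exists, up to a factor $\alpha$ in escape probability and $\beta$ in size. Uniformly over all horizons, this takes $o(k/\rho)$ trajectories if $1/\alpha+1/\beta<1$, and $\Theta(k/\rho)$ if $1/\alpha+1/\beta>1$. For each fixed horizon we determine the exact threshold curve, and show that the sample complexities on its two sides are $\Theta(k/(\rho\log k))$ and $\Theta(k/\rho)$. All bounds are unconditional.

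## 1 Introduction

A policy in a Markov decision process induces a distribution over trajectories. Cohen, Mansour and Moshkovitz [CMM23] proposed summarizing the policy by a SafeZone, a small set of states that a random trajectory rarely leaves. Their examples include the road segments that should receive sensors and the screens that should be kept in a light edition of an application.

In these examples a number is needed before the set is. A city wants to know roughly how many sensors would protect 95% of commutes from end to end, and it drops the project if that number is too large. One can get the number by finding a zone and counting its states. This is expensive, since a learner must see a state before it can put that state in the zone. We ask:

> *Can the size of the smallest SafeZone be estimated from a sample too small to find one? If so, how accurately?*

The escape probability depends on which states occur *together*. An estimator must therefore approximate the optimum of a combinatorial problem whose variables may be almost all unobserved. We show that this is possible up to a precise limit of accuracy. For long horizons the limit is the factor 2 of [CMM23].

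**Contribution.** Section 2 defines the problem and states the thresholds. Section 3 examines two direct approaches. Section 4 gives our algorithms, which rest on an extension of Good–Toulmin extrapolation from single states to connected clusters of states. Appendix A proves the matching lower bounds, and Appendices B and C contain the remaining proofs.

### 1.1 Related Work

**Safe zones.** The algorithm of [CMM23] returns at most $(2+\delta)k^*$ states with escape probability at most $2\rho+2\epsilon$, where $k^*$ is the optimal size. Its sample size is nearly linear in $k^*$, and the authors observe that a linear dependence is needed to find a zone. Gollapudi et al. [GKMV26] study the same objective for arbitrary hypergraphs. They obtain every pair of factors on the curve $1/\alpha+1/\beta=1$ from a linear program whose Lagrangian is a minimum cut. We estimate the value of that Lagrangian. Both papers construct a zone, and neither considers estimating its size from fewer samples.

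**Estimating the unseen.** Good and Toulmin [GT56] predicted the number of species that a larger sample would reveal. The optimal gain is logarithmic, for this task and for support size [VV11, OSW16, WY19]. For horizon 1 and constant $\rho$, our problem is covered by [VV11]. Eriksson [Eri26] predicts the number of new species from set-valued observations. The expectation of that number depends only on individual visit probabilities, which do not suffice here (Section 3). We know of no earlier sublinear bound for our problem at any horizon above 1.

**Testing versus learning.** Blais, Ferreira Pinto and Harms [BFH21] derive nearly linear lower bounds for many testing problems from support size. Kapralov et al. [KMNT20] approximate the matching number of an $m$-edge graph within a constant factor from $m$ random edges, and show that $m^{1-o(1)}$ are necessary. Our threshold separates two rates that differ by a logarithm.

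**Borrowed techniques.** Approximating covering and matching problems by local computations goes back to [PR07, NO08]. We use the Newman–Rivlin approximation of a monomial, in the random-walk form of [SV14]. For unbounded horizons we adapt the fingerprint idea of [KW82] and the pigeonhole over separated scales from [AFKS00]. The linear lower bound is a second-moment argument of the kind used for block models [MNS15].

## 2 The Zone Size Problem

A Markov chain on a finite set $\mathcal S$ starts at $s_0$ and runs for $H\ge1$ steps. We identify its trajectory $\tau$ with the set of states visited. As in [CMM23], let
$$\Delta(F)=\Pr[\tau\not\subseteq F],\qquad k^*(\rho)=\min\{|F|:\Delta(F)\le\rho\}.$$
A *$(\rho,k)$-SafeZone* is a set $F$ with $\Delta(F)\le\rho$ and $|F|\le k$. The learner sees only independent trajectories.

**Definition 2.1.** Fix $\alpha,\beta>1$. An *$(\alpha,\beta)$-tester* receives $k$ and $\rho$. With probability at least $2/3$, it must accept if $k^*(\rho)\le k$ and reject if $k^*(\alpha\rho)>\beta k$. We write $N_H(k,\rho)$ for the least number of trajectories with which this can be done for all chains of horizon $H$.

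An *$(\alpha,\beta)$-finder* is promised that $k^*(\rho)\le k$. It must output an $(\alpha\rho,\beta k)$-SafeZone with probability at least $2/3$.

### 2.1 A Note on General Policies

Our algorithms work for every distribution of trajectories, including those generated by mixtures of policies and by history-dependent policies. Our lower bounds use time-homogeneous Markov chains. The results are therefore the same in all these models.

### 2.2 Summary of Contributions

Define
$$\alpha_H(\beta)=\max_{0\le y\le1}\frac{1-y^H}{1-y/\beta}.$$
This function is continuous in $\beta>1$ and increases to $\beta/(\beta-1)$ as $H\to\infty$. Throughout, we assume $0<\rho\le\min\{1/(2\alpha),\,1-1/\beta\}$. Asymptotic statements refer to $k\to\infty$ and are uniform in $\rho$.

**Theorem 2.2 (fixed horizon).** For fixed $H,\alpha,\beta$,
$$N_H(k,\rho)=\begin{cases}\Theta\big(k/(\rho\log k)\big)&\text{if }\alpha>\alpha_H(\beta),\\ \Theta(k/\rho)&\text{if }\alpha<\alpha_H(\beta).\end{cases}$$

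**Theorem 2.3 (all horizons).** For fixed $\alpha,\beta$,
$$\sup_H N_H(k,\rho)=\begin{cases}o(k/\rho)&\text{if }1/\alpha+1/\beta<1,\\ \Theta(k/\rho)&\text{if }1/\alpha+1/\beta>1.\end{cases}$$

The upper bounds are Lemma 3.2 and Theorems 4.2 and 4.4. The lower bounds are Theorems A.1 and A.2. By Lemmas 3.2 and 3.3, finding a zone takes $\Theta(k/\rho)$ trajectories in every case.

When $\alpha=\beta$, the threshold is $1+\max_{0\le y\le 1}(y-y^H)$:

| Horizon $H$ | 1 | 2 | 3 | 10 | 100 | unbounded |
|---|---|---|---|---|---|---|
| Factor above which measuring is cheaper than finding | 1 | 5/4 | 1.385 | 1.697 | 1.945 | 2 |

## 3 Gentle Start

**Find, then count.** We use the following procedure here and in Section 4.

> **Grow$(A,\ell)$.** Start with $B=A$. For each trajectory $\tau$ in a given batch, add to $B$ the first $\min(\ell,|\tau\setminus B|)$ states of $\tau\setminus B$, in a fixed order of $\mathcal S$. Return $B$.

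Its analysis follows the accounting of good and bad trajectories in [CMM23]. Fix a set $F^*$ with $\Delta(F^*)\le\rho$, call $\tau$ *good* if $\tau\subseteq F^*$, and put
$$\varphi_\ell(B)=\mathbb E_\tau\big[\min(\ell,|\tau\setminus B|)\cdot\mathbf 1\{\tau\text{ is good}\}\big].$$

**Lemma 3.1.** Let $A\subseteq F^*$, and let $B$ be the output of Grow$(A,\ell)$ on $m$ independent trajectories. Let $A'$ be the union of $A$ and the good trajectories in the batch. Then
$$\mathbb E|B\setminus F^*|\le\rho m\ell,\qquad \mathbb E\,\varphi_\ell(B)\le \mathbb E|A'\setminus A|/m .$$

**Lemma 3.2.** For every $\alpha>1$ there are an $(\alpha,\beta)$-finder and an $(\alpha,\beta)$-tester that use $O(k/\rho)$ trajectories. The constant depends only on $\alpha$.

**Lemma 3.3.** For all $H,\alpha,\beta$, every $(\alpha,\beta)$-finder needs $\Omega(k/\rho)$ trajectories.

**Use the visit probabilities.** Classical estimators of the unseen recover functions of the numbers $\Pr[v\in\tau]$. Even the exact values of these numbers are not enough.

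Take $H$ layers, each with one main state and $M$ rare states. In each layer the trajectory is at a uniformly random rare state with probability $\rho$, and at the main state otherwise. In the first chain the choice between main and rare is made once, so $k^*(\rho)\le H+1$. In the second it is made afresh at every step. There, every set of $o(M)$ states has escape probability at least $1-(1-\rho)^H-o(1)$, which is about $H\rho$ for small $\rho$. The two chains have identical visit probabilities.

## 4 Algorithms for Measuring Safe Zones

We replace the size constraint by a price for each state. Call a nonempty subset of $\mathcal S$ an *edge*. A measure $\mu$ on edges has *rank* at most $\ell$ if it is supported on edges with at most $\ell$ states. Write $|\mu|$ for its total mass, and define
$$W(\mu)=\min_{F\subseteq\mathcal S}\big(|F|+\mu\{e:e\not\subseteq F\}\big).$$
A $\mathrm{Poi}(\mu)$ sample is a multiset that contains each edge $e$ an independent $\mathrm{Poi}(\mu(e))$ number of times. When $\mu$ is a multiple of the trajectory law, we obtain one by drawing a Poisson number of trajectories.

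The subroutine *EstPrice*, given by formula (2) in Appendix C.1, estimates $W(\mu)$ from a $\mathrm{Poi}(\mu/L)$ sample. The parameter $L$ is the factor saved.

> **Algorithm 1 (fixed horizon).** Parameters: $\epsilon$, $L$.
> 1. For each pair $\lambda=(\lambda_1,\lambda_2)$ of positive multiples of $\epsilon/8$ with $\lambda_1+\lambda_2\le1+\epsilon/4$, draw $\mathrm{Poi}\big(\lambda_2k/(\lambda_1\rho L)\big)$ trajectories. Use EstPrice with accuracy $\epsilon/8$ to estimate
> $$V(\lambda)=\min_F\big(\lambda_1|F|/k+\lambda_2\Delta(F)/\rho\big).$$
> 2. Accept if every estimate is at most $1+\epsilon/2$.

EstPrice needs bounded rank. For long trajectories we first guess a set $B$ outside which most trajectories have few states.

> **Algorithm 2 (any horizon).** Parameters: $\gamma$, $\delta$, $J=\delta^{-2}$, and $L_0>\dots>L_J$.
>
> For $0\le i\le J$, draw batch $i$, consisting of $m_i=\lceil k/(\rho L_i)\rceil$ trajectories. For $i=1,\dots,J$, set $\ell_i=\delta L_i$ and $n_i=\beta k/(\alpha\rho L_i)$, and do the following.
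> 1. Scan batches $0,\dots,i-1$, starting from $A=\emptyset$. At each trajectory not contained in $A$, branch: either add it to $A$ or skip it. Let $\mathcal A_i$ be the outcomes of the branches with at most $k$ additions and at most $80k/L_{i-1}$ skips.
> 2. For each $A\in\mathcal A_i$, run Grow$(A,\ell_i)$ on batch $i$ to obtain a *candidate* $B$.
> 3. Draw one fresh sample of $\mathrm{Poi}(n_i)$ trajectories. For each candidate $B$, let $Y_B$ count those with $\tau\not\subseteq B$, and let $Z_B$ count those with $|\tau\setminus B|>\ell_i$. Let $\widehat W_B$ be the output of EstPrice, with accuracy $\gamma$ and saving $L_i$, on the sets $\tau\setminus B$ of size between $1$ and $\ell_i$.
> 4. The candidate $B$ *passes* if $Y_B\le3\rho\ell_in_i$ and
> $$\widehat V_B:=\frac{|B|+\widehat W_B}{\beta k}+\frac{Z_B}{\alpha\rho n_i}\le1-4\gamma .$$
>
> Accept if some candidate passes.

Both algorithms abort if a Poisson sample size exceeds twice its mean. This has probability exponentially small in the mean, and we ignore it from now on.

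### 4.1 Algorithm Analysis

**Theorem 4.1 (EstPrice).** For every rank $\ell$ and accuracy $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For every $L\ge1$ there is an estimator $\widehat W$ that, given a $\mathrm{Poi}(\mu/L)$ sample from any $\mu$ of rank at most $\ell$, satisfies:

1. $|\mathbb E\widehat W-W(\mu)|\le\epsilon W(\mu)$;
2. $\operatorname{Var}\widehat W\le e^{CL}\,W(\mu)$;
3. $\Pr[|\widehat W-\mathbb E\widehat W|>x]\le2\exp\big(-e^{-CL}x^2/(|\mu|+x)\big)$ for all $x>0$.

Its running time is polynomial in $L$ and the sample size.

**Theorem 4.2.** If $\alpha>\alpha_H(\beta)$, then Algorithm 1, with suitable parameters, is an $(\alpha,\beta)$-tester for large $k$. It uses $O(k/(\rho\log k))$ trajectories, runs in time polynomial in $k/\rho$, and errs with probability $O(k^{-1/2})$.

The learner does not need a guess for $k$.

**Corollary 4.3.** If $\alpha>\alpha_H(\beta)$, there is an algorithm that, given $\rho$, outputs a number $K$ with $k^*(\alpha\rho)\le K\le\beta k^*(\rho)$ after $O\big(k^*(\rho)/(\rho\log(1+k^*(\rho)))\big)$ trajectories, with probability at least $2/3$.

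**Theorem 4.4.** Let $1/\alpha+1/\beta<1$. For every $L\ge1$ there is $k_0$ such that, for all $k\ge k_0$, all $\rho$ and all $H$, Algorithm 2 with suitable parameters is an $(\alpha,\beta)$-tester using at most $k/(\rho L)$ trajectories.

### 4.2 Proof Technique

**Extrapolation.** Imagine a sample $G_1$ large enough that its empirical optimum is close to the true one. We observe only the thinned samples $G_t$ for $t\lesssim1/L$. A constant number of subgradient steps nearly solves the empirical problem. Its value is therefore close to a multiple of the number of distinct states plus a sum of contributions from small connected clusters.

A cluster that meets exactly $j$ sampled edges contributes a multiple of $t^je^{-tx}$ in expectation, where $x$ is the mass of the edges that meet it. After dividing by $t^j$, every cluster poses the same one-dimensional problem: approximate $e^{-x}$ by a combination of the functions $e^{-tx}$ with $t\lesssim1/L$. Coefficients of size $e^{O(L)}$ suffice, so $L$ can be a small multiple of $\log k$.

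**The threshold.** The values $V(\lambda)$ describe the lower convex hull of the points $(|F|,\Delta(F))$. Independent rounding turns a point of the hull into a zone and loses the factors $(\alpha_H(\beta),\beta)$. Conversely, a chain with two hidden closed classes has a zone on its hull. A chain that jumps uniformly suffers the full rounding loss, and $o(k/\rho)$ trajectories cannot tell the two apart.

**Long trajectories.** The union of the good trajectories never exceeds $k$ states, so some batch enlarges it very little. Given the union before that batch, Grow reduces the rank to a constant at almost no cost. We do not know that union. However, the earlier batches are so much smaller that we can try all its possible values and take a union bound using Theorem 4.1(3).

## 5 Discussion and Open Problems

Our thresholds concern samples, and they say nothing about the factors achievable in polynomial time when the chain is known. We have not determined the sample complexity exactly on the threshold curves.

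The constants in Theorem 4.2 grow quickly with $H$. Theorem 4.4 has no dependence on $H$, but its algorithm takes time exponential in $k$ and its saving grows extremely slowly. We leave open the true saving for unbounded horizons, and whether any unbounded saving can be obtained in polynomial time for all $\alpha,\beta$ with $1/\alpha+1/\beta<1$.

# Supplementary Material

## A Lower Bounds

The chains in this section have states $\{s_0,z\}\cup[n]$. The first step goes to the absorbing state $z$ with probability $1-q$, and into $[n]$ with probability $q$.

**Theorem A.1.** If $\alpha<\alpha_H(\beta)$, then $N_H(k,\rho)=\Omega(k/\rho)$.

*Proof.* Since $\alpha>1$, there is $y\in(0,1)$ with $1-y^H>\alpha(1-y/\beta)$. Put
$$n=\lceil\beta k/y\rceil,\qquad x_1=(k-2)/n,\qquad x_2=1-x_1,\qquad q=\rho/x_2 .$$
Then $x_1\to y/\beta$, and $q\le1$ because $x_2\ge1-1/\beta$. The chains below enter $[n]$ at a uniformly random state.

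In the chain $P_0$, every later step inside $[n]$ is uniform on $[n]$. A set of at most $\beta k\le yn$ states has escape probability at least $q(1-y^H)$, which exceeds $\alpha\rho$ for large $k$. So $P_0$ must be rejected.

For $A\subseteq[n]$ of size $k-2$, the chain $P_A$ has blocks $A_1=A$ and $A_2=[n]\setminus A$. Every later step is uniform on the current block. The set $A\cup\{s_0,z\}$ has escape probability $qx_2=\rho$, so $P_A$ must be accepted.

Let $R_A$ be the likelihood ratio of one trajectory under $P_A$ and $P_0$. It equals $1$ on the trajectory through $z$, equals $x_i^{1-H}$ on trajectories that stay in $A_i$, and is $0$ otherwise. For two such sets $A,A'$, put $\xi=|A\cap A'|/n-x_1^2$. Then $|A_i\cap A'_j|/n=x_ix_j+(-1)^{i+j}\xi$, and so
$$\mathbb E_{P_0}[R_AR_{A'}]=1-q+q\sum_{i,j=1}^2x_ix_j\Big(1+\frac{(-1)^{i+j}\xi}{x_ix_j}\Big)^H\le1+Cq\xi^2 .$$
Indeed, the sum is a polynomial in $\xi\in[-1,1]$ with constant term $1$, linear term $0$, and coefficients bounded in terms of $H,\beta,y$.

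Now let $A,A'$ be independent and uniform. Hoeffding's inequality for sampling without replacement gives $\Pr[\xi^2>u]\le2e^{-2nu}$. Suppose that $N$ trajectories are drawn and that $s:=CqN\le n/10$. The $\chi^2$-divergence of the mixture of the laws $P_A^{\otimes N}$ from $P_0^{\otimes N}$ is at most
$$\mathbb E e^{s\xi^2}-1\le\int_0^\infty se^{su}\cdot2e^{-2nu}\,du=\frac{2s}{2n-s}<\frac19 .$$
Their total variation distance is then below $1/6$, whereas a tester needs at least $1/3$. Hence $N>n/(10Cq)=\Omega(k/\rho)$. ∎

If $1/\alpha+1/\beta>1$, then $\alpha<\beta/(\beta-1)$, so Theorem A.1 applies for some fixed $H$. This gives the lower bound in Theorem 2.3.

For the second bound we use a result of Wu and Yang [WY19], as stated in [BFH21, Section 2.1]. *Fix $\delta\in(0,1/2)$, and consider distributions on $[n]$ whose nonzero probabilities are at least $1/n$. Distinguishing support size at most $\delta n$ from support size at least $(1-\delta)n$, with probability $2/3$, requires $\Omega(n/\log n)$ samples.*

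**Theorem A.2.** For all $H,\alpha,\beta$, we have $N_H(k,\rho)=\Omega(k/(\rho\log k))$.

*Proof.* Take $n=\lceil4\beta k\rceil$, $\delta=1/(10\beta)$ and $q=2\alpha\rho$. Let the chain enter $[n]$ according to the unknown distribution, and make all states of $[n]$ absorbing.

In the small-support case, $k^*(\rho)\le\delta n+2\le k$. In the large-support case, every set of at most $\beta k\le n/4$ states misses more than half of the distribution, so its escape probability exceeds $\alpha\rho$.

With probability at least $0.99$, we can simulate $N$ trajectories from at most $100qN$ samples of the distribution. A constant number of repetitions restores the success probability to $2/3$. Thus $qN=\Omega(n/\log n)$. ∎

## B Proofs of Section 3

*Proof of Lemma 3.1.* States outside $F^*$ come only from bad trajectories. There are at most $\rho m$ of these in expectation, and each adds at most $\ell$ states.

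Let $B_{j-1}$ be the set before step $j$. The expected number of states added at that step by a good trajectory is $\mathbb E\varphi_\ell(B_{j-1})\ge\mathbb E\varphi_\ell(B)$. The states added by good trajectories are distinct elements of $A'\setminus A$. Summing over $j$ gives the second bound. ∎

*Proof of Lemma 3.2.* Let $\delta=\min\{1,(\alpha-1)/40\}$. Run Grow$(\emptyset,1)$ on $\lceil k/(\delta\rho)\rceil$ trajectories, and reject if $|B|>41k/\delta$. Otherwise draw $Ck/\rho$ fresh trajectories. If some $F\subseteq B$ with $|F|\le k$ has empirical escape probability at most $(1+30\delta)\rho$, accept and output $F$. If none does, reject.

Take $C=C(\delta)$ large. By the multiplicative Chernoff bound and a union bound over at most $2^{41k/\delta}$ sets, the following holds with probability $0.9$. Every $F\subseteq B$ with $\Delta(F)\le(1+20\delta)\rho$ meets the empirical condition, and none with $\Delta(F)>(1+40\delta)\rho$ does. On this event every output is an $(\alpha\rho,k)$-SafeZone.

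If $F^*$ is a $(\rho,k)$-SafeZone, Lemma 3.1 gives $\mathbb E|B\setminus F^*|\le2k/\delta$ and $\mathbb E\varphi_1(B)\le\delta\rho$. By Markov's inequality, with probability $0.9$ both $|B|\le41k/\delta$ and
$$\Delta(B\cap F^*)\le\rho+\varphi_1(B)\le(1+20\delta)\rho .$$
So the algorithm accepts with probability at least $0.8$. ∎

*Proof of Lemma 3.3.* Use the states of Appendix A, with $q=2\alpha\rho$ and $n\ge101\beta k$. Choose a uniformly random $A\subseteq[n]$ of size $k-2$. The chain enters $[n]$ at a uniform state of $A$ and stays there. Then $k^*(\rho)\le k$.

Suppose the finder draws at most $k/(100q)$ trajectories and outputs $F$, where we may assume $|F|\le\beta k$. It sees at most $k/100$ states of $A$ in expectation. Given the sample, each unseen state lies in $A$ with probability at most $k/(n-k)$. Hence $\mathbb E|F\cap A|\le k/50$.

The bound $\Delta(F)\le\alpha\rho$ requires $|F\cap A|\ge(k-2)/2\ge k/4$. This has probability at most $0.08$. ∎

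## C Proofs of Section 4

We use two standard facts. Let $G$ be a Poisson process of finite total intensity $\Lambda$, and suppose that $f(G)$ changes by at most $\sigma$ when one point is added. The Poincaré inequality, combined with the Mecke formula [LP17, Chapters 4 and 18], gives
$$\operatorname{Var}f(G)\le\mathbb E\sum_{e\in G}\big(f(G)-f(G-e)\big)^2. \tag{P}$$
The deviation inequality of [Wu00, Proposition 3.1] gives
$$\Pr\big[|f(G)-\mathbb Ef(G)|>x\big]\le2\exp\Big(-\frac{x^2}{2\sigma^2\Lambda+2\sigma x}\Big). \tag{D}$$

### C.1 Proof of Theorem 4.1

Fix $\mu$ of rank at most $\ell$, write $W=W(\mu)$, and let $b=\lceil9/\epsilon^2\rceil$. For $0<t\le1$, let $G_t$ be a $\mathrm{Poi}(tb\mu)$ sample. For a multiset $G$ of edges, let $U(G)$ be the number of states that occur in $G$, and put
$$w(G)=\min_F\big(b|F|+\#\{e\in G:e\not\subseteq F\}\big).$$
For $X\subseteq\mathcal S$, let $G[X]$ be the multiset of edges of $G$ that meet $X$, and let $\nu_X=b\,\mu\{e:e\cap X\ne\emptyset\}$. The *degree* of a state $v$ is $|G[\{v\}]|$. Two states are *adjacent* if they lie in a common edge of $G$.

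**Lemma C.1.** We have $(b-\sqrt b)W\le\mathbb Ew(G_1)\le bW$. Moreover, $M:=\sum_v\min(1,\nu_{\{v\}})$ satisfies $\mathbb EU(G_t)\le M\le b\ell W$ for all $t\le1$.

*Proof.* Let $F$ attain $W$. Using $F$ in the definition of $w$ gives $\mathbb Ew(G_1)\le bW$. Also
$$\mathbb EU(G_t)=\sum_v(1-e^{-t\nu_{\{v\}}})\le M\le|F|+b\ell\,\mu\{e\not\subseteq F\}\le b\ell W .$$

For the remaining bound, consider the following network. The source sends capacity $\mu(e)$ to each edge $e$, each edge has infinite capacity to its states, and each state has capacity $1$ to the sink. The minimum cut is $W$. Take a maximum flow, with value $f(e,v)$ from $e$ to $v$ and total $f_v\le1$ through $v$. Then $\sum_vf_v=W$.

Independently assign each sampled copy of $e$ to at most one state, choosing $v$ with probability $f(e,v)/\mu(e)$. State $v$ receives $Y_v\sim\mathrm{Poi}(bf_v)$ edges. Any set $F$ pays $b$ for $v$ if $v\in F$, and pays for these $Y_v$ edges otherwise. Hence $w(G_1)\ge\sum_v\min(b,Y_v)$.

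The function $f\mapsto\mathbb E(\mathrm{Poi}(bf)-b)_+$ is convex, vanishes at $0$, and is at most $\sqrt b$ at $1$. So $\mathbb E\min(b,Y_v)\ge(b-\sqrt b)f_v$. ∎

**Definition C.2.** A statistic is *$D$-local* if it has the form
$$\Phi(G)=\sum_{X\ne\emptyset}a(X,G[X]),$$
where $|a|\le D$, and $a(X,E)=0$ unless $|E|\le D$, every state of $X$ occurs in $E$, and $X$ induces a connected subgraph under adjacency in $E$.

A set $X$ with a nonzero term is connected and has at most $D\ell$ states, each of degree at most $D$. Hence every state belongs to at most $C(D,\ell)$ such sets, and
$$\sum_X|a(X,G[X])|\le C_1U(G),\qquad C_1=C_1(D,\ell). \tag{1}$$

**Lemma C.3.** For every $\eta>0$ there are $D=D(\ell,b,\eta)$ and a $D$-local statistic $\Phi$ such that every $G$ of rank at most $\ell$ satisfies
$$|w(G)-bU(G)-\Phi(G)|\le\eta\,U(G).$$

*Proof.* Choose integers $d\ge\max(b,2\ell b^2/\eta)$ and $r\ge(2d/\eta)^2$. Call a state *light* if its degree is between $1$ and $d$, and *heavy* if its degree is larger. Let $A_G$ be the set of light states and $h=U(G)-|A_G|$ the number of heavy ones. For $A\subseteq A_G$, put
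$$w_A=\min_{F\subseteq A}\big(b|F|+\#\{e\in G:e\cap A\not\subseteq F\}\big).$$

*Heavy states.* Including all heavy states shows $w(G)\le bh+w_{A_G}$. Conversely, let $F$ attain $w(G)$. At most $w(G)\le bU(G)$ edges leave $F$, so at most $\ell bU(G)/d$ heavy states lie outside $F$. Using $F\cap A_G$ to bound $w_{A_G}$ gives
$$bh+w_{A_G}\le w(G)+\ell b^2U(G)/d\le w(G)+\eta U(G)/2 .$$

*Light states.* For $A\subseteq A_G$, consider the convex function
$$f_A(x)=b\sum_{v\in A}x_v+\sum_{e\in G[A]}\max_{v\in e\cap A}(1-x_v),\qquad x\in[0,1]^A .$$
Rounding at a uniformly random threshold shows that $\min f_A=w_A$. Run projected subgradient descent from $x^0=0$ with step $1/(d\sqrt r)$, breaking ties in each maximum by a fixed order of $\mathcal S$. The subgradients have norm at most $d\sqrt{|A|}$, and the domain has diameter $\sqrt{|A|}$. The standard bound for this method gives
$$w_A\le\Psi(A):=\frac1r\sum_{i=0}^{r-1}f_A(x^i)\le w_A+\frac{d|A|}{\sqrt r}\le w_A+\frac{\eta|A|}2 .$$
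Thus $\Phi(G):=\Psi(A_G)-b|A_G|$ satisfies the required inequality.

*Locality.* Charge the term of each edge $e$ to the first state of $e\cap A$. This writes $\Psi(A)=\sum_v\psi_v(A)$, where $0\le\psi_v\le b+d$ and $\psi_v(A)=0$ for $v\notin A$.

Fix $X\subseteq A_G$ and $v\in X$, and measure distance in the adjacency graph induced on $X$. For $A\subseteq X$, induction on $i$ shows that $x_v^i$ depends on $A$ only through the states within distance $i$ of $v$. Hence $\psi_v(A)$ depends on $A$ only through the states within distance $r$ of $v$.

Define
$$a(X,G[X])=\sum_{A\subseteq X}(-1)^{|X\setminus A|}\Psi(A)$$
if all states of $X$ are light, and $a=0$ otherwise. Both the condition and the value are determined by $X$ and $G[X]$. Möbius inversion gives $\sum_Xa(X,G[X])=\Psi(A_G)$.

The contribution of $\psi_v$ to $a(X,G[X])$ cancels unless all of $X$ lies within distance $r$ of $v$. So a nonzero term has $X$ connected, $|X|\le(d\ell+1)^r$, $|G[X]|\le d|X|$ and $|a|\le2^{|X|}|X|(b+d)$. Subtracting $b$ from the term of each light singleton gives $\Phi$. ∎

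**Lemma C.4.** For every integer $p\ge1$ and every $\eta>0$ there is $C$ with the following property. For every $L\ge1$ there are at most $CL$ numbers $t_i\in[1/(CL),1/L]$ and reals $c_i$ such that $\sum_ic_i=1$, $\sum_i|c_i|\le e^{CL}$, and
$$\Big|\sum_ic_ie^{-t_ix}-e^{-x}\Big|\le\eta\,\frac{\min(1,x)}{(1+x)^p}\qquad\text{for all }x\ge0 .$$

*Proof.* We will choose $\theta\in(0,1)$ and then $u\ge1$, depending only on $p$ and $\eta$. Let $n\ge1/\theta$ be an integer and put $y=e^{-x/n^2}$, so that $1-y\le x/n^2$. The Chebyshev polynomials satisfy $0\le1-T_j(y)\le\min(2,j^2(1-y))$ on $[-1,1]$.

*Approximation.* Let $Z$ be a sum of $n^2$ independent uniform signs. Then $e^{-x}=y^{n^2}=\mathbb E\,T_{|Z|}(y)$. Define
$$Q(y)=\mathbb E\big[T_{|Z|}(y)\mathbf 1\{|Z|\le un\}\big]+\Pr[|Z|>un].$$
Since $\mathbb EZ^2=n^2$ and $\mathbb EZ^4\le3n^4$,
$$0\le Q(y)-e^{-x}\le\mathbb E\big[\min(2,xZ^2/n^2)\mathbf 1\{|Z|>un\}\big]\le3u^{-2}\min(1,x).$$

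*Damping.* Let $j=\lceil\theta n\rceil\le2\theta n$, and define the polynomials
$$K(y)=\frac{1-T_j(y)}{j^2(1-y)},\qquad R(y)=y^nK(y)^p .$$
We have $K(1)=1$ and $0\le K\le1$ on $[-1,1]$. Markov's inequality for polynomials gives $1-K(y)\le j^2(1-y)\le4\theta^2x$. Therefore $0\le1-R(y)\le x/n+4p\theta^2x\le5p\theta x$.

If $x\le n^2$, then $1-y\ge x/(2n^2)$, so $K(y)\le4/(\theta^2x)$. If $x>n^2$, then $y^n\le e^{-\sqrt x}$. Together with $R\le1$, these bounds give $R(y)\le C_2(1+x)^{-p}$, where $C_2$ depends only on $\theta$ and $p$. It follows that
$$|R(y)Q(y)-e^{-x}|\le3C_2u^{-2}\frac{\min(1,x)}{(1+x)^p}+5p\theta xe^{-x}.$$
Choosing $\theta$ small and then $u$ large gives the required error.

*Coefficients.* The polynomial $RQ$ equals $1$ at $y=1$. Its monomials are $y^i=e^{-(i/n^2)x}$ with $n\le i\le(1+p+u)n$. The absolute values of the coefficients sum to at most $3^i$ for $T_i$ and at most $4^j$ for $K$, and hence to $e^{O(n)}$ for $RQ$. Take $n=\lceil(1+p+u+1/\theta)L\rceil$. ∎

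*Proof of Theorem 4.1.* Take $D$ and $\Phi$ from Lemma C.3 with $\eta=\epsilon/(3\ell)$. Write $\Phi=\sum_{j=1}^D\Phi_j$, where $\Phi_j$ collects the terms with $|G[X]|=j$. Take $t_i,c_i$ from Lemma C.4, with $p=D+1$, with $bL$ in place of $L$, and with an error $\eta'$ fixed below.

Give each observed edge an independent uniform mark in $[0,1/(bL)]$. The edges with mark at most $t_i$ form a copy of $G_{t_i}$. EstPrice returns
$$\widehat W=\sum_ic_i\Big(U(G_{t_i})+\frac1b\sum_{j=1}^Dt_i^{-j}\,\Phi_j(G_{t_i})\Big). \tag{2}$$
This takes polynomial time, since only connected sets of bounded size contribute.

*Bias.* The size of $G_t[X]$ is Poisson with mean $t\nu_X$. Therefore
$$\mathbb E\Phi_j(G_t)=t^j\sum_Xa_j(X)e^{-t\nu_X},\qquad a_j(X)=\frac{b^j}{j!}\sum_{e_1,\dots,e_j\text{ meeting }X}a(X,\{e_1,\dots,e_j\})\prod_{s=1}^j\mu(e_s).$$
Apply the same computation to $|a|$. By (1) and Lemma C.1,
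$$t^j\sum_X|a_j(X)|e^{-t\nu_X}\le C_1M\qquad(0<t\le1).$$
For $j\le D$, restricting the integral to $t\le1/(1+x)$ shows that $\int_0^1t^je^{-tx}\,dt\ge(1+x)^{-p}/(ep)$. Integrating the last display therefore gives
$$\sum_X|a_j(X)|(1+\nu_X)^{-p}\le epC_1M .$$

By Lemma C.4, $\sum_ic_it_i^{-j}\mathbb E\Phi_j(G_{t_i})$ is within $\eta'epC_1M$ of $\mathbb E\Phi_j(G_1)$. Since $\sum_ic_i=1$, the same lemma shows that $\sum_ic_i\mathbb EU(G_{t_i})$ is within $\eta'M$ of $\mathbb EU(G_1)$. Combining these bounds with Lemmas C.1 and C.3,
$$|\mathbb E\widehat W-W|\le\frac W{\sqrt b}+\frac{\eta M}b+\eta'(1+DepC_1)M .$$
Because $M\le b\ell W$, each of the first two terms is at most $\epsilon W/3$. The third is too, for a suitable $\eta'=\eta'(\ell,\epsilon)$. This proves (1) of the theorem.

*Fluctuations.* Adding or deleting an edge $e$ changes only the terms whose set $X$ meets $e$. So it changes $U$ and each $\Phi_j$ by at most a constant depending on $D$ and $\ell$.

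Deleting $e$ from $G$ changes none of these statistics unless $e$ contains a state of degree at most $D+1$. At most $(D+1)U(G)$ edges do so. By (P), each statistic in (2) has variance $O(M)=O(W)$. Since $\sum_i|c_i|t_i^{-D}\le e^{O(L)}$, the triangle inequality for standard deviations proves part (2).

Finally, one marked edge changes $\widehat W$ by at most $e^{O(L)}$, and the marked process has total intensity at most $|\mu|$. Part (3) follows from (D). ∎

### C.2 Proofs of Theorem 4.2 and Corollary 4.3

In this subsection we delete $s_0$ from every trajectory, so that $|\tau|\le H$. This lowers $k^*$ by one. The condition $\alpha>\alpha_H(\beta)$ is open, so for large $k$ the change is absorbed by decreasing $\beta$ slightly.

**Lemma C.5.** If $\alpha>\alpha_H(\beta)$, there is $\epsilon\in(0,1)$ such that the following holds for large $k$. If some random set $F$ has $\mathbb E|F|\le(1+\epsilon)k$ and $\mathbb E\Delta(F)\le(1+\epsilon)\rho$, then $k^*(\alpha\rho)\le\beta k$.

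*Proof.* Choose $\beta'>1$ and $\epsilon$ with $(1+\epsilon)\beta'<\beta$ and $(1+\epsilon)\alpha_H(\beta')<\alpha$. Let $z_v=\Pr[v\in F]$. Form $F'$ by including each state $v$ independently with probability $\min(1,\beta'z_v)$.

Fix a nonempty trajectory $\tau$ and let $z=\min_{v\in\tau}z_v$. If $\beta'z\ge1$, then $\tau\subseteq F'$. Otherwise
$$\Pr[\tau\not\subseteq F']\le1-(\beta'z)^H\le\alpha_H(\beta')(1-z)\le\alpha_H(\beta')\Pr[\tau\not\subseteq F].$$
Thus $\mathbb E\Delta(F')\le(1+\epsilon)\alpha_H(\beta')\rho$. By Markov's inequality, $\Delta(F')\le\alpha\rho$ with probability bounded away from zero.

The mean and variance of $|F'|$ are at most $(1+\epsilon)\beta'k$, so $\Pr[|F'|>\beta k]=O(1/k)$. For large $k$, some outcome satisfies both requirements. ∎

*Proof of Theorem 4.2.* Take $\epsilon$ from Lemma C.5. If $k^*(\rho)\le k$, then $V(\lambda)\le1+\epsilon/4$ for every pair used by the algorithm.

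Suppose that $k^*(\alpha\rho)>\beta k$. By Lemma C.5, the convex hull of the points $(|F|/k,\Delta(F)/\rho)$ misses $(-\infty,1+\epsilon]^2$. A separating line gives nonnegative weights with sum $1$ for which $V\ge1+\epsilon$. Rounding both weights up to positive multiples of $\epsilon/8$ gives a pair used by the algorithm, still with $V(\lambda)\ge1+\epsilon$.

Let $\mu$ be $\lambda_2k/(\lambda_1\rho)$ times the law of $\tau$, restricted to nonempty sets. Then $V(\lambda)=\lambda_1W(\mu)/k$, and the algorithm's sample is $\mathrm{Poi}(\mu/L)$. Take $L=(\ln k)/(2C)$, where $C$ comes from Theorem 4.1 with rank $H$ and accuracy $\epsilon/8$.

The estimate $\widehat V=\lambda_1\widehat W/k$ has bias at most $\epsilon V/8$ and variance $O(V/\sqrt k)$. By Chebyshev's inequality, with probability $1-O(k^{-1/2})$, all the constantly many pairs satisfy
$$|\widehat V-V|\le\frac\epsilon8V+\frac\epsilon{16}\max(1,V).$$
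Then $V\le1+\epsilon/4$ implies $\widehat V<1+\epsilon/2$, and $V\ge1+\epsilon$ implies $\widehat V>1+\epsilon/2$. The total number of trajectories is $O(k/(\rho L))$. ∎

*Proof of Corollary 4.3.* Choose $\beta'\in(1,\beta)$ with $\alpha>\alpha_H(\beta')$. Run $(\alpha,\beta')$-tests on the distinct values $k=\lfloor(\beta/\beta')^j\rfloor$, $j\ge0$, in increasing order. Output $\beta'k$ at the first acceptance.

Above a large constant $k_0$, use Theorem 4.2, whose error probabilities sum to at most $1/10$ along this sequence. Below $k_0$, use Lemma 3.2 with enough repetitions to make the total error at most $1/10$.

If no test errs, the accepted value satisfies $k^*(\alpha\rho)\le\beta'k$ and $k\le(\beta/\beta')k^*(\rho)$. The sample sizes grow geometrically, which gives the stated total. ∎

### C.3 Proof of Theorem 4.4

Define $\gamma>0$ by $1/\alpha+1/\beta=1-8\gamma$. Choose $\delta\le\gamma/60$ with $1/\delta$ an integer. All $L_i$ will be multiples of $1/\delta$, with $L_{i-1}\ge\max(80,2L_i)$. We take $k\ge L_0$, so that $m_i\le2k/(\rho L_i)$.

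**The quantity being estimated.** Fix a level $i$ and a set $B$. Let $\mu_B$ be $\beta k/(\alpha\rho)$ times the law of $\tau\setminus B$, restricted to sets of size between $1$ and $\ell_i$. The input to EstPrice in step 3 is a $\mathrm{Poi}(\mu_B/L_i)$ sample. Put
$$V_B=\frac{|B|+W(\mu_B)}{\beta k}+\frac{\Pr[|\tau\setminus B|>\ell_i]}{\alpha\rho}.$$
By the definition of $W$,
$$V_B=\min_{F\supseteq B}\left(\frac{|F|}{\beta k}+\frac{\Pr[\tau\not\subseteq F\text{ or }|\tau\setminus B|>\ell_i]}{\alpha\rho}\right). \tag{3}$$

**Lemma C.6.** There is $\kappa(L_i)>0$, depending only on $\alpha,\beta,L_i$, such that for every fixed $B$ the following hold with probability at least $1-6e^{-\kappa(L_i)k}$:

1. if $V_B>1$, then $B$ does not pass;
2. if $V_B\le1-7\gamma$ and $\Delta(B)\le2\rho\ell_i$, then $B$ passes.

*Proof.* In this proof, constants may depend on $\alpha,\beta,L_i$. The count $Y_B$ is Poisson with mean $\Delta(B)n_i$, and $\rho\ell_in_i=\delta\beta k/\alpha$. So, except with probability $2e^{-\Omega(k)}$, the condition on $Y_B$ fails when $\Delta(B)\ge4\rho\ell_i$ and holds when $\Delta(B)\le2\rho\ell_i$.

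It remains to treat $\Delta(B)<4\rho\ell_i$. In that case $|\mu_B|=O(k)$ and $\mathbb EZ_B=O(k)$. By Theorem 4.1(3) and (D), except with probability $4e^{-\Omega(k)}$,
$$|\widehat W_B-\mathbb E\widehat W_B|\le\gamma\beta k,\qquad|Z_B-\mathbb EZ_B|\le\gamma\alpha\rho n_i=\gamma\beta k/L_i .$$
With the bias bound, this gives $|\widehat V_B-V_B|\le\gamma V_B+2\gamma$. Hence $V_B>1$ implies $\widehat V_B>1-3\gamma$, and $V_B\le1-7\gamma$ implies $\widehat V_B\le1-4\gamma$. ∎

**Choice of scales.** Put $r_i=80k/L_{i-1}\le k$. A branch in step 1 makes at most $2k$ decisions, and it is determined by the positions of its skips among them. Therefore
$$|\mathcal A_i|\le\sum_{s\le r_i}\binom{2k}s\le\Big(\frac{2ek}{r_i}\Big)^{r_i}\le\exp\Big(\frac{80\ln L_{i-1}}{L_{i-1}}\,k\Big).$$
Let $L_J$ be large. For $i=J,\dots,1$ in turn, choose $L_{i-1}$ so large that $80\ln L_{i-1}/L_{i-1}\le\kappa(L_i)/2$. These choices do not depend on $k$, $\rho$ or $H$.

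The sample sizes decrease geometrically as the index decreases. Their total is at most $C'k/(\rho L_J)$, where $C'$ depends only on $\alpha$ and $\beta$. We take $L_J\ge C'L$.

**Rejection.** Suppose $k^*(\alpha\rho)>\beta k$. Every $F$ has $|F|>\beta k$ or $\Delta(F)>\alpha\rho$, so (3) gives $V_B>1$ for every $B$. The sample in step 3 is independent of the candidates. By Lemma C.6, some candidate passes with probability at most
$$\sum_{i=1}^J6e^{-\kappa(L_i)k/2}=o(1).$$

**Acceptance.** Suppose $F^*$ is a $(\rho,k)$-SafeZone. For $1\le i\le J+1$, let $A_i$ be the union of the good trajectories in batches $0,\dots,i-1$. These are nested subsets of $F^*$. Hence some index $i\le J$, which does not depend on the sample, satisfies
$$\mathbb E|A_{i+1}\setminus A_i|\le k/J=\delta^2k .$$
Let $B$ be the output of Grow$(A_i,\ell_i)$ on batch $i$. Applying Lemma 3.1 conditionally on $A_i$ gives
$$\mathbb E|B\setminus F^*|\le\rho m_i\ell_i\le2\delta k,\qquad\mathbb E\varphi_{\ell_i}(B)\le\delta^2k/m_i\le\delta\rho\ell_i .$$
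The expected number of bad trajectories in batches $0,\dots,i-1$ is at most $\rho\sum_{j<i}m_j\le4k/L_{i-1}$. By Markov's inequality, with probability at least $17/20$, that number is at most $r_i$ and
$$|B\setminus F^*|\le40\delta k,\qquad\varphi_{\ell_i}(B)\le20\delta\rho\ell_i .$$

Assume these three bounds. Consider the branch that adds good trajectories and skips bad ones. Each addition contributes a new state of $F^*$, so there are at most $k$ additions. Thus $A_i\in\mathcal A_i$, and $B$ is a candidate.

The bound on $\varphi_{\ell_i}(B)$ gives
$$\Delta(B)\le\rho+20\delta\rho\ell_i\le2\rho\ell_i,\qquad\Pr[\tau\text{ is good and }|\tau\setminus B|>\ell_i]\le20\delta\rho .$$
Taking $F=B\cup F^*$ in (3) yields
$$V_B\le\frac{1+40\delta}\beta+\frac{1+20\delta}\alpha\le1-8\gamma+60\delta\le1-7\gamma .$$
By Lemma C.6, $B$ passes with probability $1-o(1)$. The algorithm therefore accepts with probability at least $17/20-o(1)$. All the error terms are uniform in $\rho$ and $H$, which proves the theorem. ∎
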